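\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\bOne}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\bracket}[1]{\left(#1\right)}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Simple Analysis of Thompson Sampling in Matching Markets}
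\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a decentralized matching market with unknown preferences, players must learn which arms they like while competing for them. Kong, Yin and Li proved that conflict-avoiding Thompson sampling (CA-TS) has stable regret $O(\log^2 T/\Delta^2)$ in such markets, for horizon $T$ and minimum gap $\Delta$. Their analysis uses look-back windows, a randomized counter and nested stopping times, together with two substantial lemmas from earlier papers. In this paper, we give a short proof of their theorem that quotes no result on bandits or matchings and uses no concentration inequality. One bounded potential handles the market, and one application of the Cauchy--Schwarz inequality handles the posterior. The proof also gives more for the same algorithm. The regret is $O(\log T/\Delta^2)$, the exponent in the dependence on the number of players $N$ drops from $N^4+1$ to $2N^2$, and the term of order $\Delta^{-6}$, whose necessity was left open, disappears.
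\end{abstract}

\section{Introduction}
\label{sec:intro}

Two-sided matching markets model hiring, school admission and many other allocation problems, and their standard solution concept is the stable matching \citep{gale1962}. When participants do not know their own preferences, they have to learn them from repeated matches. This gives a multi-armed bandit problem in which several players compete for the same arms \citep{das2005,liu2020}. Performance is measured by the \emph{stable regret}, the reward that a player loses relative to a stable partner.

\citet{liu2021} designed a decentralized upper confidence bound algorithm, CA-UCB, for markets with arbitrary preferences. \citet{kong2022} then introduced its counterpart CA-TS, based on Thompson sampling (TS) \citep{thompson1933}. Their main theorem bounds the stable regret of CA-TS by $O(\log^2T/\Delta^2)$.

Two difficulties have to be met. First, one wrong choice can destroy a stable matching, and the market then needs time to recover. Second, TS can underestimate a good arm for a long time, and a player who finally tries that arm may be rejected and learn nothing. The original proof has a separate construction for each difficulty, and each construction ends in an imported estimate: \citet[Lemma 14]{liu2021} for the first and \citet[Lemma 5]{perrault2020} for the second.

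In this work, we prove the theorem from first principles. Let $\rho$ be the probability that a given player is the only one to revise its choice in a round. For the first difficulty, we observe that $\rho^{d}$, where $d$ is the number of best responses separating the market from stability, drifts upward when the market is unstable and nobody errs. For the second, we bound the posterior odds of an inaccurate sample by an integral of likelihood ratios, whose expectations form a geometric series. The result is a bound of order $O(\log T/\Delta^2)$ that implies the original inequality for all values of its parameters.

\paragraph{Related Work}
The closest works are those of \citet{kong2022} and \citet{liu2021}, and we know of no other proof of the regret bound for CA-TS. From them we keep the separation of market dynamics from learning errors, and the observation that a player moves alone with probability $\rho$. Different algorithms achieve logarithmic or nearly logarithmic regret in general markets, even against the player-optimal stable matching \citep{basu2021,zhang2022,kong2023}, and \citet{maheshwari2022} analyze another TS-type algorithm in structured markets. These results do not cover CA-TS.

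Paths to stability under known preferences go back to \citet{roth1990}. \citet{ackermann2011} reach a stable matching of $N$ players and $K$ arms by at most $2NK$ best responses, arranged in two phases. \citet{etesami2024} study such paths in the game where each player chooses an arm to attempt. Our Lemma~\ref{lem:path} is the two-phase argument of Ackermann et al., counted so that $K$ drops out. Telescoping a drift inequality is a classical method for Markov chains \citep{meyn2009}.

For a single player, \citet[Lemma 1]{agrawal2013} compare the probability of passing over the best arm with the probability of choosing it, at the price of a posterior odds ratio. Our Lemma~\ref{lem:errors} uses their comparison. Bounding the expected odds is the laborious part of their analysis, which passes to binomial distributions and estimates four partial sums. Related estimates appear in \citet{kaufmann2012,wang2018,perrault2020,jin2022}. We instead restrict the normalizing integral of the posterior to a small set and use convexity. This step is familiar from posterior contraction \citep{ghosal2000}, and such a restriction was used for TS by \citet{korda2013}. We place the small set strictly between the tail and the true mean, so that the expectation can be taken at once, with no exceptional event. We have not seen this short route to the expected odds elsewhere.

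\section{Setting}
\label{sec:setting}

We use the model of \citet{kong2022}. The market has players $p_1,\ldots,p_N$ and arms $a_1,\ldots,a_K$, with $N\le K$. We take $K\ge2$, since otherwise there is no regret. Player $p_i$ has an unknown value $\mu_{i,j}\in[0,1]$ for arm $a_j$. Arm $a_j$ has a value $\pi_{j,i}$ for $p_i$, and the rankings of the arms are known. Preferences are strict on both sides. Strictness is explicit in \citet{liu2021} and implicit in the proof of \citet{kong2022}. Appendix~\ref{sec:example} shows that the theorem fails if players may have ties.

In round $t$, player $p_i$ attempts an arm $A_i(t)\in[K]$, and we call $A(t)=(A_i(t))_{i\in[N]}$ the \emph{profile}. Each arm accepts its favorite among the players attempting it, and the acceptances are made public. If $p_i$ is accepted by $a_j$, we write $\bar A_i(t)=j$, and $p_i$ gets a fresh random reward $X_{i,j}(t)\in[0,1]$ with mean $\mu_{i,j}$. A rejected player has $\bar A_i(t)=-1$ and reward $0$.

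A profile is a \emph{stable matching} if the players attempt distinct arms and no player and arm prefer each other to their partners. Here an arm prefers any player to being unmatched. Let $M^*$ be the set of stable matchings, and let $m_i$ be the worst arm that $p_i$ receives in any of them. The stable regret of $p_i$ is
\begin{align*}
R_i(T)=T\mu_{i,m_i}-\EE{\sum_{t=1}^T X_{i,A_i(t)}(t)}\,.
\end{align*}

\section{Algorithm}
\label{sec:alg}

In this section, we recall CA-TS (Algorithm~\ref{alg:cats}). For a profile $A$, the \emph{plausible set} of $p_i$ is
\begin{align*}
S_i(A)=\set{j\in[K]:\ \pi_{j,i}\ge\pi_{j,i'}\text{ for all }i'\text{ with }A_{i'}=j}\,.
\end{align*}
These are the arms that would accept $p_i$ if the other players kept their choices. The set does not depend on $A_i$, and it omits at most $N-1$ arms. We write $S_i(t)=S_i(A(t-1))$.

\begin{algorithm}[ht]
\caption{CA-TS \citep{kong2022}}\label{alg:cats}
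\begin{algorithmic}[1]
\STATE Input: delay probability $\lambda\in(0,1)$. Set $\alpha_{i,j}=\beta_{i,j}=1$ for all $i,j$.
\FOR{$t=1,2,\ldots$, with all players $p_i$ acting simultaneously,}
\STATE Independently draw $D_i(t)\sim\Ber(\lambda)$ and $\theta_{i,j}(t)\sim\Beta(\alpha_{i,j},\beta_{i,j})$ for $j\in[K]$
\STATE Let $J_i(t)=\argmax_{j\in S_i(t)}\theta_{i,j}(t)$
\STATE Attempt $A_i(t)=J_i(t)$ if $D_i(t)=0$, and $A_i(t)=A_i(t-1)$ otherwise
\IF{$p_i$ is accepted by the arm $j=A_i(t)$}
\STATE Draw a bit $Y\sim\Ber(X_{i,j}(t))$, add $Y$ to $\alpha_{i,j}$ and add $1-Y$ to $\beta_{i,j}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first round needs a convention because it has no predecessor, and our analysis holds for any convention. Note that $J_i(t)$ is almost surely unique and is defined even when $p_i$ is delayed. We say that $p_i$ \emph{acts alone} in round $t$ if $D_i(t)=0$ and $D_{i'}(t)=1$ for all $i'\neq i$. This event is independent of the past and of the current samples, and it has probability
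\begin{align*}
\rho=\lambda^{N-1}(1-\lambda)\,.
\end{align*}

\section{Theoretical Results}
\label{sec:analysis}

In this section, we state our bound and deduce the original theorem from it. Logarithms are natural.

\begin{definition}[Gaps]
Let $\Delta=\min_{i}\min_{j\neq j'}\abs{\mu_{i,j}-\mu_{i,j'}}\in(0,1]$, and let $\Delta_{i,\max}=\mu_{i,m_i}$ for each player $p_i$.
\end{definition}

\begin{theorem}\label{thm:bound}
Under Algorithm~\ref{alg:cats}, for every $T\ge2$ and every player $p_i$,
\begin{align}
R_i(T)\le\Delta_{i,\max}\sum_{t=1}^T\PP{A(t)\notin M^*}\le\frac{64NK\log T}{\rho^{2N^2}\Delta^2}\cdot\Delta_{i,\max}\,.\label{eq:ours}
\end{align}
\end{theorem}

\begin{corollary}[Theorem 1 of \citealp{kong2022}]\label{cor:original}
For every $T\ge1$, every player $p_i$ and every $0<\varepsilon<\Delta/2$,
\begin{align}
R_i(T)\le\set{\frac{2N^5K^2\log T}{\rho^{N^4}}\bracket{4+\frac{6\log T}{\rho(\Delta-2\varepsilon)^2}+\frac{C}{\rho\varepsilon^6}}+6+\frac{6N^4}{\rho^{N^4}}}\cdot\Delta_{i,\max}\,,\label{eq:original}
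\end{align}
where the universal constant can be taken to be $C=1$.
\end{corollary}

\begin{proof}
For $T=1$, use $R_i(1)\le\Delta_{i,\max}$. For $T\ge2$, we have $2N^2\le N^4+1$ and $64/\Delta^2\le64/\Delta^6\le1/\varepsilon^6$. So the term containing $C$ in \eqref{eq:original} is by itself at least the right side of \eqref{eq:ours}.
\end{proof}

Theorem~\ref{thm:bound} is outlined in Appendix~\ref{sec:sketch} and proved in full in Appendix~\ref{sec:proof}. Appendix~\ref{sec:gaussian} extends the proof to Gaussian priors.

\subsection{Discussions}

\paragraph{Hardness}
To explain an unstable round, \citet{kong2022} look back over a window of order $\log T$ rounds. Either the window contains a learning error, or the market failed to converge within it. Each error is thus charged to a whole window, which is the source of the second logarithm. With a bounded potential, an error costs at most the range of the potential, and only one round has to be examined at a time.

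To count errors, they treat overestimation by concentration of both the empirical mean and the posterior. For underestimation, they thin the observations with an auxiliary random counter, cut the horizon along two families of stopping times, and quote a bound on an expected supremum of reciprocal posterior probabilities. In our proof, rejections cost a factor $1/\rho$ in the single inequality \eqref{eq:charge}, and no supremum appears. Both kinds of error are controlled by the same quantity, which Lemma~\ref{lem:odds} bounds directly.

\paragraph{Regret bound}
\citet{kong2022} ask whether the term $1/\varepsilon^6$ in \eqref{eq:original} can be avoided. Theorem~\ref{thm:bound} shows that it can, as was known for ordinary single-player TS \citep{agrawal2013}. The bound is still exponential in a power of $N$, and it still refers to the player-pessimal stable matching. We have not tried to optimize the constant $64$.

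\section{Conclusion}
\label{sec:conclusion}

In this paper, we gave a self-contained proof of the regret bound for CA-TS, based on a potential for the market and a direct bound on posterior odds. It shows that the stable regret of the unmodified algorithm is logarithmic in general markets. The market part of the proof does not use how the players compute their indices, so it is available for other algorithms with the same plausible sets and delays. The correct dependence of the regret of CA-TS on $N$ remains to be determined.

\appendix

\section{Proof Sketch of Theorem \ref{thm:bound}}
\label{sec:sketch}

A round has an \emph{error} if some player's largest plausible sample does not belong to its best plausible arm. Every profile is fewer than $2N^2$ best responses away from stability (Lemma~\ref{lem:path}). A potential built from this distance bounds the number of unstable rounds in terms of the number of errors (Lemma~\ref{lem:drift}). Errors are charged to observations, with the posterior odds of an inaccurate sample as weights (Lemma~\ref{lem:errors}). Finally, the expected odds decay geometrically in the number of observations (Lemma~\ref{lem:odds}).

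\section{Proof of Theorem \ref{thm:bound}}
\label{sec:proof}

We begin with notation. The \emph{best response} of $p_i$ to a profile $A$ is $b_i(A)=\argmax_{j\in S_i(A)}\mu_{i,j}$. Call $p_i$ \emph{content} in $A$ if $A_i=b_i(A)$. Player $p_i$ is accepted exactly when $A_i\in S_i(A)$, and it blocks a matching with $a_j$ exactly when $j\in S_i(A)$ and $\mu_{i,j}>\mu_{i,A_i}$. Hence $A\in M^*$ if and only if all players are content. A \emph{move} replaces $A_i$ by $b_i(A)$ for one player $p_i$. All other players, including rejected ones, keep attempting the same arms.

For $t\ge2$, let $\cH_t$ be the history of rounds $1,\ldots,t-1$, and let
\begin{align*}
\cE_t=\set{J_i(t)=b_i(A(t-1))\text{ for all }i\in[N]}
\end{align*}
be the event that round $t$ has no error. Set
\begin{align*}
L=2N^2-1\,,\qquad n_0=\left\lceil\frac{9\log T}{\Delta^2}\right\rceil\,,\qquad G=\frac{18\log(6/\Delta)}{\Delta^2}\,.
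\end{align*}

The mean reward of $p_i$ is at least $\mu_{i,m_i}$ in a stable round and at least $0$ in any round. This gives the first inequality in \eqref{eq:ours}. The second is trivial if $T\le6/\Delta$, because $6/\Delta\le64\log 2/\Delta^2$. Otherwise $1\le\log(6/\Delta)\le\log T$, so $n_0+2G\le46\log T/\Delta^2$. Lemmas~\ref{lem:drift} and~\ref{lem:errors} below then give
\begin{align*}
\sum_{t=1}^T\PP{A(t)\notin M^*}
\le\frac{4}{3\rho^L}\bracket{1+\frac{NK}{\rho}(n_0+2G)}
\le\frac43\cdot\frac{47NK\log T}{\rho^{L+1}\Delta^2}
\le\frac{64NK\log T}{\rho^{2N^2}\Delta^2}\,,
\end{align*}
which is the theorem. It remains to prove the lemmas.

\begin{lemma}\label{lem:path}
From every profile, some sequence of at most $L$ moves reaches $M^*$.
\end{lemma}

\begin{proof}
We use the two phases of \citet{ackermann2011}. First, while some accepted player is not content, move such a player. Its current arm is plausible, so it goes to an arm that it strictly prefers. The new arm is among its top $N$, because at most $N-1$ arms are implausible. Thus each player moves at most $N$ times, and after at most $N^2$ moves every accepted player is content.

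Second, while some player is rejected, move such a player. Give an arm the score $0$ if nobody attempts it, and otherwise the rank of the player it accepts, from $1$ (worst) to $N$ (best). The move raises the score of the new arm and changes no other score. The total score lies between $1$ and $N^2$, so this phase has at most $N^2-1$ moves.

Since no score falls in the second phase, plausible sets only shrink. After a move the mover is content. Any other accepted player was accepted before, hence content by induction, and its arm is still the best in its smaller plausible set. So all accepted players remain content. At the end all players are accepted, and the profile is stable.
\end{proof}

\begin{lemma}\label{lem:drift}
$\displaystyle\sum_{t=1}^T\PP{A(t)\notin M^*}\le\frac{4}{3\rho^L}\bracket{1+\sum_{t=2}^{T+1}\PP{\neg\cE_t}}$.
\end{lemma}

\begin{proof}
Let $d(A)\le L$ be the least number of moves leading from $A$ to $M^*$, and define the potential
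\begin{align*}
W(A)=\rho^{d(A)}\in[\rho^L,1]\,.
\end{align*}
Fix $t\ge2$ and write $A=A(t-1)$. Let $A'$ be the profile with $A'_i=b_i(A)$ if $D_i(t)=0$ and $A'_i=A_i$ otherwise. If $A\in M^*$, then $A'=A$. If $A\notin M^*$, then with probability $\rho$ the first mover of a shortest path from $A$ acts alone, so
\begin{align*}
\EE{W(A')\mid\cH_t}\ge\rho\cdot\rho^{d(A)-1}+(1-\rho)\rho^L=W(A)+(1-\rho)\rho^L\,.
\end{align*}
On $\cE_t$ we have $A(t)=A'$, and in any case $W(A(t))\ge W(A')-(1-\rho^L)$. Therefore
\begin{align*}
\EE{W(A(t))-W(A(t-1))}\ge(1-\rho)\rho^L\,\PP{A(t-1)\notin M^*}-(1-\rho^L)\,\PP{\neg\cE_t}\,.
\end{align*}
Summed over $t=2,\ldots,T+1$, the left side telescopes to at most $1-\rho^L$. This proves the claim with $(1-\rho^L)/(1-\rho)$ in place of $4/3$. For $N=1$ this ratio is $1$. For $N\ge2$ it is at most $4/3$, since $\rho\le\lambda(1-\lambda)\le1/4$.
\end{proof}

\begin{lemma}\label{lem:odds}
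Let $Y_1,Y_2,\ldots$ be independent $\Ber(\mu)$ bits with $\mu\in[0,1]$. Let $\Pi_n$ be the Beta distribution whose density on $(0,1)$ is proportional to $\ell_n(u)=\prod_{k\le n}u^{Y_k}(1-u)^{1-Y_k}$, and define the odds
\begin{align*}
Z_n=\frac{\Pi_n(\abs{\theta-\mu}\ge\Delta/2)}{\Pi_n(\abs{\theta-\mu}<\Delta/2)}\,.
\end{align*}
Then $\sum_{n\ge r}\EE{Z_n}\le Ge^{-r\Delta^2/9}$ for every integer $r\ge0$.
\end{lemma}

\begin{proof}
Put $\delta=\Delta/6$, and split $Z_n=Z_n^-+Z_n^+$ according to the lower and upper tails in the numerator. Flipping all bits and replacing $\mu$ by $1-\mu$ exchanges the two parts, so it suffices to prove half of the bound for $Z_n^-$. We may assume $\mu>3\delta$, since otherwise $Z_n^-=0$.

Let $I=[\mu-2\delta,\mu-\delta]\subset(0,1)$. Cauchy--Schwarz gives $\delta^2\le\int_I\ell_n\cdot\int_I1/\ell_n$, and so
\begin{align}
Z_n^-\le\frac{\int_0^{\mu-3\delta}\ell_n(u)\,du}{\int_I\ell_n(w)\,dw}\le\frac1{\delta^2}\int_0^{\mu-3\delta}\!\!\int_I\frac{\ell_n(u)}{\ell_n(w)}\,dw\,du\,.\label{eq:cs}
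\end{align}
Write $v=\mu-2\delta-u\in[\delta,1]$. For $w\in I$ we have $w-u\ge v$, $\mu-w\ge\delta$ and $w(1-w)\le1/4$. By independence,
\begin{align}
\EE{\frac{\ell_n(u)}{\ell_n(w)}}=\bracket{\mu\frac uw+(1-\mu)\frac{1-u}{1-w}}^n=\bracket{1-\frac{(w-u)(\mu-w)}{w(1-w)}}^n\le(1-4\delta v)^n\,.\label{eq:ratio}
\end{align}
Since $0<4\delta v<1$ on $[\delta,1]$, we can sum the geometric series under the integral:
\begin{align*}
\sum_{n\ge r}\EE{Z_n^-}\le\frac1\delta\int_\delta^1\frac{(1-4\delta v)^r}{4\delta v}\,dv\le\frac{\log(1/\delta)}{4\delta^2}\,e^{-4\delta^2r}=\frac G2\,e^{-r\Delta^2/9}\,. \tag*{\qedhere}
\end{align*}
\end{proof}

\begin{lemma}\label{lem:errors}
$\displaystyle\sum_{t=2}^{T+1}\PP{\neg\cE_t}\le\frac{NK}{\rho}(n_0+2G)$.
\end{lemma}

\begin{proof}
All sums over $t$ run from $2$ to $T+1$. Define the overestimation and underestimation events
\begin{align*}
\cA_{i,j}(t)&=\set{J_i(t)=j,\ \theta_{i,j}(t)>\mu_{i,j}+\Delta/2}\,,\\
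\cB_{i,j}(t)&=\set{j\in S_i(t),\ \theta_{i,k}(t)\le\mu_{i,j}-\Delta/2\text{ for all }k\in S_i(t)}\,.
\end{align*}
Suppose that $k=J_i(t)$ differs from $j=b_i(A(t-1))$. Unless $\cA_{i,k}(t)$ holds, the largest plausible sample satisfies $\theta_{i,k}(t)\le\mu_{i,k}+\Delta/2\le\mu_{i,j}-\Delta/2$, so $\cB_{i,j}(t)$ holds. Thus $\neg\cE_t\subseteq\bigcup_{i,j}(\cA_{i,j}(t)\cup\cB_{i,j}(t))$.

Fix $i$ and $j$. Each bit that $p_i$ obtains from $a_j$ is $\Ber(\mu_{i,j})$ given the past, so we may regard these bits as read in order from an i.i.d.\ sequence. Define $\Pi_n$ and $Z_n$ from this sequence as in Lemma~\ref{lem:odds}, with $\mu=\mu_{i,j}$. Let $n(t)$ be the number of these bits read before round $t$. Given $\cH_t$, the set $S_i(t)$ is fixed, the samples are independent, and $\theta_{i,j}(t)$ has law $\Pi_{n(t)}$.

If $J_i(t)=j$ and $p_i$ acts alone, then $\bar A_i(t)=j$. Acting alone has probability $\rho$ given $\cH_t$ and the samples. Hence, if each $f_n$ is a nonnegative function of the first $n$ bits,
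\begin{align}
\EE{\sum_t f_{n(t)}\bOne{J_i(t)=j}}\le\frac1\rho\,\EE{\sum_t f_{n(t)}\bOne{\bar A_i(t)=j}}\le\frac1\rho\sum_{n\ge0}\EE{f_n}\,.\label{eq:charge}
\end{align}
The last step holds because $n(t)$ increases after each round with $\bar A_i(t)=j$.

\medskip\noindent\textbf{Overestimation.}
By \eqref{eq:charge} with $f_n=\bOne{n<n_0}$, we have $\sum_t\PP{\cA_{i,j}(t),\,n(t)<n_0}\le n_0/\rho$. A probability is at most its odds, so $\PP{\cA_{i,j}(t)\mid\cH_t}\le Z_{n(t)}$. By Lemma~\ref{lem:odds},
\begin{align*}
\PP{\cA_{i,j}(t),\,n(t)\ge n_0}\le\EE{Z_{n(t)}\bOne{n(t)\ge n_0}}\le\sum_{n\ge n_0}\EE{Z_n}\le\frac GT\,.
\end{align*}
Together, $\sum_t\PP{\cA_{i,j}(t)}\le n_0/\rho+G$.

\medskip\noindent\textbf{Underestimation.}
We use the comparison of \citet{agrawal2013}. Let $x=\mu_{i,j}-\Delta/2$. Let $q_t$ be the probability, given $\cH_t$, that $j\in S_i(t)$ and $\theta_{i,k}(t)\le x$ for all $k\in S_i(t)\setminus\set{j}$. If this happens and $\theta_{i,j}(t)>x$, then $J_i(t)=j$. By independence and the definition of $Z_n$,
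\begin{align*}
\PP{\cB_{i,j}(t)\mid\cH_t}=q_t\,\Pi_{n(t)}(\theta\le x)\le Z_{n(t)}\,q_t\,\Pi_{n(t)}(\theta>x)\le Z_{n(t)}\,\PP{J_i(t)=j\mid\cH_t}\,.
\end{align*}
Now \eqref{eq:charge} with $f_n=Z_n$ and Lemma~\ref{lem:odds} with $r=0$ give $\sum_t\PP{\cB_{i,j}(t)}\le G/\rho$.

Adding the two bounds over the $NK$ pairs $(i,j)$ proves the lemma, and with it Theorem~\ref{thm:bound}.
\end{proof}

\section{CA-TS with Gaussian Priors}
\label{sec:gaussian}

\citet{kong2022} also consider i.i.d.\ $1$-subgaussian rewards, whose means need not lie in $[0,1]$. In this variant each player observes each arm once before the first round. After $n\ge1$ observations of an arm, its sample is Gaussian with the empirical mean and variance $1/n$. The largest regret in one round is now $\Delta_{i,\max}=\mu_{i,m_i}-\min\set{0,\min_j\mu_{i,j}}$.

\begin{theorem}\label{thm:gaussian}
Under CA-TS with Gaussian priors, for every $T\ge2$ and every player $p_i$,
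\begin{align*}
R_i(T)\le\frac{2NK}{\rho^{2N^2}}\bracket{\left\lceil\frac{36\log T}{\Delta^2}\right\rceil+\frac{144}{\Delta^2}\log\bracket{1+\frac{36}{\Delta^2}}}\cdot\Delta_{i,\max}\,.
\end{align*}
\end{theorem}

\begin{proof}
Only Lemma~\ref{lem:odds} used the Beta distribution. The sampling density is now proportional to $\ell_n(u)=\prod_{k\le n}e^{-(X_k-u)^2/2}$, where the $X_k$ are the observed rewards. Inequality \eqref{eq:cs} holds with lower limit $-\infty$, so that $v\in[\delta,\infty)$. The subgaussian property replaces \eqref{eq:ratio} by
\begin{align*}
\EE{\frac{\ell_n(u)}{\ell_n(w)}}=\bracket{\EE{e^{(u-w)X_1+(w^2-u^2)/2}}}^n\le e^{-n(w-u)(\mu-w)}\le e^{-n\delta v}\,.
\end{align*}
Integrating over $v$ and adding the symmetric upper tail gives $\EE{Z_n}\le2e^{-n\delta^2}/(n\delta^2)$. For $y>0$ we have $\sum_{k\ge1}e^{-ky}/k=-\log(1-e^{-y})\le\log(1+1/y)$. Hence $\sum_{n>r}\EE{Z_n}\le G'e^{-r\delta^2}$ for integers $r\ge0$, where $G'=2\delta^{-2}\log(1+\delta^{-2})$.

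Let $n_0'=\lceil\delta^{-2}\log T\rceil$. In the proof of Lemma~\ref{lem:errors}, counts now start at $1$, and we split overestimation into $n(t)\le n_0'$ and $n(t)>n_0'$. This gives $\sum_t\PP{\neg\cE_t}\le B$ with $B=NK(n_0'+2G')/\rho\ge2$. By Lemma~\ref{lem:drift}, the expected number of unstable rounds is at most $\frac43\rho^{-L}(1+B)\le2\rho^{-L}B$.
\end{proof}

\section{The Example Mentioned in Section \ref{sec:setting}}
\label{sec:example}

In this section, we show that neither \eqref{eq:ours} nor \eqref{eq:original} holds if players may have ties and $\Delta$ denotes the smallest nonzero gap. Let $N=K=2$, and let both arms prefer $p_1$. Take $\mu_{1,1}=\mu_{1,2}=0$, $\mu_{2,1}=1$ and $\mu_{2,2}=1-\Delta$, where $0<\Delta<(1-\lambda)^2/4$.

Player $p_1$ is always accepted and sees only zeros. After $n_j$ pulls of $a_j$, it therefore samples from $\Beta(1,1+n_j)$. At least half of the rounds $1,\ldots,T-1$ increase $\max\set{n_1,n_2}$. After such a round, the arm that $p_1$ did not just pull has fewer observations, so it has the larger sample with probability at least $1/2$. It is also the only plausible arm of $p_2$. Neither player is delayed with probability $(1-\lambda)^2$, so $p_2$ is rejected in the next round with probability at least $(1-\lambda)^2/2$. Since $\mu_{2,m_2}\ge1-\Delta$ and rewards are at most $1$,
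\begin{align*}
R_2(T)\ge\frac{(1-\lambda)^2}{4}\,(T-1)-\Delta T\,,
\end{align*}
which grows linearly in $T$.

\end{document}
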